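# A Short Proof that Fantastic Generalization Measures Do Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gastpar, Nachum, Shafer and Weinberger proved that, in the overparameterized setting, no generalization bound computed from the training set and the learned hypothesis is uniformly tight. Their headline result concerns classes of VC dimension $d$ and samples of size at most $d/2$. We prove it directly from one symmetry: flipping a uniformly random labeling outside the sample changes its loss, but not the distribution of what the bound sees. This gives the full average-case statement, and raises the worst-case error from $1/8-o(1)$ to $1/4$. We also condense the proof of their theorem for general classes, prove their learnability-estimability trade-off without coupling, and replace their analysis of linear functions by a short pairing argument with a better constant. One averaged form of the trade-off turns out to need an extra hypothesis, which we supply.

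## 1 Introduction

A generalization bound certifies that a trained model has small population loss. Many such bounds read

$$L_{\mathcal D}(\mathcal A(S))<L_S(\mathcal A(S))+C(\mathcal A(S),S),\tag{1}$$

where $\mathcal A(S)$ is the hypothesis learned from the sample $S$, $L_{\mathcal D}$ and $L_S$ are its population and training losses, and $C$ is a complexity term. If (1) is tight for every algorithm and every distribution, then its right-hand side is an accurate *estimator* of the population loss.

Gastpar, Nachum, Shafer and Weinberger [1] showed that no such estimator exists when the sample is small compared to the VC dimension. Moreover, every estimator fails for many (algorithm, distribution) pairs. Their proof has three stages:

1. A general theorem on unlearnable families is proved by computing the joint law of the sample and the output of a "Bayes-like" random empirical risk minimizer (ERM).
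2. The uniformly random ERM on a shattered set is shown to be Bayes-like.
3. A high-probability no-free-lunch theorem verifies the unlearnability hypothesis.

A shattered set is a very symmetric object, which suggests the following question.

> **Question 1.** Does the impossibility of tight bounds follow from the symmetry of a shattered set alone?

It does, and the resulting proof bypasses all three stages.

## 2 Our Contributions

Our theorems are numbered as in [1], and Table 1 compares the proofs. **The proofs are in the appendices, and use no result of [1].**

| Result | Proof in [1] | Proof here |
|---|---|---|
| **Theorem 2 (VC classes)** | Theorem 1, a Bayes computation, no-free-lunch | One change of variable and Chebyshev's inequality |
| Theorem 1 (general classes) | Posterior sampling, two joint laws computed | The same sampling, without the computation |
| Theorem 3 (trade-off) | Optimal coupling | Thresholding the estimate |
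| Theorem 4 (linear functions) | Theorem 3, five lemmas, a reduction | Pairing targets that give the same sample |
| Theorem 5 (parities) | Three cases and the reduction | Theorem 4 and one count |

*Table 1: What each proof uses.*

### 2.1 Algorithm-Independent Bounds

The first headline result of [1] is its Theorem 2. We prove it in a stronger form.

**Theorem (Informal Version of Theorem 2).** *Suppose the sample size is at most half the VC dimension. Then no estimator has error below $1/4$ with confidence above $1/2$ for all algorithms and realizable distributions. Furthermore, every estimator errs by $1/8-o(1)$ at least about half the time, either for the ERMs that favor the true labeling or for a uniformly random ERM.*

The idea is to let the algorithm output the true labeling with a fixed set of labels flipped, except where the sample corrects it. The estimator's input has the same law for every such set. Flipping nothing gives loss $0$, flipping everything gives loss at least $1/2$, and flipping a random set reproduces the uniformly random ERM.

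General classes have no such symmetry. Our proof of Theorem 1 is the argument of [1] in condensed form, and we claim no new idea for it. A remark in Appendix A shows that its choice of random ERM is essentially forced.

### 2.2 Algorithm-Dependent Bounds

The second headline result of [1] allows the estimator to know the algorithm.

**Theorem (Informal Version of Theorem 3).** *Split an unlearnable family of distributions into two parts that generate similar samples. If an algorithm learns the first part, then its loss cannot be estimated.*

We prove this by asking how often the estimate exceeds one threshold. For the application to linear functions over $\mathbb F_q$, even this is unnecessary. A direct pairing improves the failure probability from $\frac12-\frac1q+o(\frac1q)$ to $\frac12-\frac1{2q}-O(q^{-2})$.

## 3 Related Work

The closest work is [1], which is the source of the definitions and of the original forms of all five theorems. Besides its posterior sampling, we use two ideas from its proof of Theorem 5. Its treatment of randomized parity learners conditions on a full-rank event; we observe that a coordinate-free version works for every $q$ and replaces the whole proof of Theorem 4. Its treatment of deterministic learners has a case $n=d$; we apply that computation inside a subspace to cover every $n$.

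Changing labels outside the sample is the classical device behind no-free-lunch theorems; see Wolpert [2] and [3, Section 5.1]. The invariance we use is that of the one-time pad [4]. Turning an estimator into a test between two mixtures is Le Cam's method [5]. Our contribution is the use of these devices to shorten and sharpen the results of [1].

Further lower bounds on estimability appear in [6] and in Feldman, Kale, Raman, Talwar and Tewari [7], whose examples include parities. They concern a fixed algorithm known to the estimator, and so are closer to Theorems 3–5 than to Theorem 2.

## 4 Preliminaries

As in [1], all spaces are finite. We fix a sample size $n\ge1$ and use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ | a hypothesis class |
| $L_{\mathcal D}(h)$ | the expected loss of $h$ under a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ |
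| $\mathbb D=\{\mathcal D_i\}_{i=1}^T$ | a family of realizable distributions: $L_{\mathcal D_i}(h_i)=0$ for a chosen $h_i\in\mathcal H$ |
| $I,\ S$ | a uniform index in $\{1,\dots,T\}$, and a sample $S\sim\mathcal D_I^n$ |

The loss is the $0$-$1$ loss, except in Theorem 3, where it is arbitrary. An ERM returns a member of $\mathcal H$ with least training loss. For a randomized algorithm, $L_{\mathcal D}(\mathcal A(S))$ is averaged over the algorithm's coins.

**Definition 1 (learning and overparameterization).** An algorithm $\mathcal A$ *$(\alpha,\beta,n)$-learns* $(\mathcal H,\mathbb D)$ if $\Pr[L_{\mathcal D_I}(\mathcal A(S))\ge\alpha]\le\beta$. If no algorithm, deterministic or randomized, does so, then $(\mathcal H,\mathbb D)$ is *$(\alpha,\beta,n)$-overparameterized*.

When a loss $L$ is large, an estimate $E$ is either large or too low. That is, for all real random variables $L,E$ and all numbers $a,b$,

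$$\Pr[L\ge a]\le\Pr[E\ge b]+\Pr[L-E>a-b].\tag{2}$$

## 5 A Mask Hides the Loss from Every Algorithm-Independent Bound

**Definition 2 (estimability).** An *estimator* is a real function $\mathcal E(h,S)$. The class $\mathcal H$ is *$(\epsilon,\delta,n)$-estimable* if some estimator satisfies

$$\Pr_{S\sim\mathcal D^n}\big[\,|\mathcal E(\mathcal A(S),S)-L_{\mathcal D}(\mathcal A(S))|\ge\epsilon\,\big]\le\delta$$

for every algorithm $\mathcal A$ with outputs in $\mathcal H$ and every realizable $\mathcal D$.

Given an estimator and a family $\mathbb D$, write

$$\operatorname{Fail}(\mathcal B,r)=\Pr\big[\,|\mathcal E(\mathcal B(S),S)-L_{\mathcal D_I}(\mathcal B(S))|\ge r\,\big].$$

Here $\mathcal B$ is a deterministic algorithm. It may be selected at random or according to $I$, but it is selected before $S$ is drawn. Thus $\operatorname{Fail}$ is an average over (algorithm, distribution) pairs, and an estimator as in Definition 2 has $\operatorname{Fail}(\mathcal B,\epsilon)\le\delta$ for every such selection.

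For $h\in\mathcal H$, let $\mathcal A_h$ be any ERM that returns $h$ whenever $h$ fits the sample.

**Theorem 1.** *Let $(\mathcal H,\mathbb D)$ be $(\alpha,\beta,n)$-overparameterized. There is a distribution over deterministic ERMs such that, for $\mathcal A$ drawn from it independently of $(I,S)$, every estimator and every $\epsilon$ satisfy*

$$\operatorname{Fail}(\mathcal A_{h_I},\epsilon)+\operatorname{Fail}(\mathcal A,\alpha-\epsilon)>\beta.\tag{3}$$

*Hence, for every $\gamma$, the two success probabilities cannot be at least $1-\gamma$ and $1-\beta+\gamma$ respectively. In particular, $\mathcal H$ is not $(\alpha/2,\beta/2,n)$-estimable.*

Now let $\mathcal H$ shatter a set $X$ of size $d>n$. Choose a subclass $\mathcal H_X$ with one hypothesis for each labeling of $X$, and identify it with $\{0,1\}^X$. Let $\mathcal D_f$ draw a uniform point of $X$ and label it by $f$. For this family, the random index is a uniform $f\in\{0,1\}^X$.

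**Theorem 2.** *In this setting:*

1. *Let $\mathcal A$ be uniform among the deterministic ERMs for $\mathcal H_X$, independently of $(f,S)$. For every estimator, every $\epsilon$ and every $t>0$,*
$$\operatorname{Fail}(\mathcal A_f,\epsilon)+\operatorname{Fail}\Big(\mathcal A,\ \frac{d-n}{2d}-t-\epsilon\Big)\ge1-\frac1{4dt^2}.$$
2. *$\mathcal H$ is not $\big(\frac{d-n}{2d},\delta,n\big)$-estimable for any $\delta<\frac12$.*

### 5.1 Discussion of Theorem 2

To recover the statement in [1], take $\epsilon=\frac{d-n}{4d}$ and $t=d^{-1/3}$ in Item 1. Suppose the estimator achieves accuracy $\frac{d-n}{4d}$ for $\mathcal A_f$ with probability at least $\frac12$. Then, for the uniform ERM, it achieves accuracy $\frac{d-n}{4d}-d^{-1/3}$ with probability at most $\frac12+\frac14d^{-1/3}$. This is the dichotomy of [1, Theorem 2]. The threshold is written there as $\frac12-o(1)$, with $o(1)$ denoting a vanishing quantity. The value obtained in that proof is $\frac12+(1-\beta)$, which also tends to $\frac12$ from above.

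Item 2 implies the remaining assertion of that theorem, that $\mathcal H$ is not $\big(\frac{d-n}{4d}-o(1),\frac12-o(1),n\big)$-estimable. It doubles the error and holds for every $d>n$. Its proof does not even need Chebyshev's inequality.

## 6 A Threshold Test Yields the Learnability-Estimability Trade-Off

An estimator designed for one known algorithm is simply a function of the sample.

**Definition 3 (algorithm-dependent estimability).** An algorithm $\mathcal A$ is *$(\epsilon,\delta,n)$-estimable* with respect to $\mathcal H$ if some function $\mathcal E(S)$ satisfies $\Pr_{S\sim\mathcal D^n}[\,|\mathcal E(S)-L_{\mathcal D}(\mathcal A(S))|\ge\epsilon\,]\le\delta$ for every $\mathcal H$-realizable $\mathcal D$.

Let $\mathcal H=\mathcal H_0\cup\mathcal H_1$. Split $\mathbb D$ into families $\mathbb D_0,\mathbb D_1$ of sizes $T_0,T_1\ge1$, realizable by $\mathcal H_0,\mathcal H_1$ respectively. Write $P_j$ for probability conditioned on $I$ indexing a member of $\mathbb D_j$.

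**Theorem 3.** *Let $(\mathcal H,\mathbb D)$ be $(\alpha,\beta,n)$-overparameterized, and suppose the laws of $S$ under $P_0$ and $P_1$ are within total variation distance $1-\gamma$. Let $\mathcal A$ be a possibly randomized algorithm that $(\epsilon,\delta,n)$-learns $(\mathcal H_0,\mathbb D_0)$, where $\epsilon\le\alpha$. Put*

$$\eta=\frac12\Big(\gamma-1+(\beta-\delta)\frac T{T_1}\Big).$$

*Then, for every $\mathcal E$, the probabilities $e_j=P_j\big[\,|\mathcal E(S)-L_{\mathcal D_I}(\mathcal A(S))|>\frac{\alpha-\epsilon}2\big]$ satisfy $e_0+e_1>2\eta$. In particular, $\mathcal A$ is not $\big(\frac{\alpha-\epsilon}2,\eta,n\big)$-estimable.*

This $\eta$ is that of [1], rearranged. The condition $\epsilon\le\alpha$ is implicit there.

The statement in [1] ends by asserting failure probability at least $\eta$ for a uniform index $I$. This follows from Theorem 3 when $T_0=T_1$, which is the case in which [1] applies it. For unequal sizes it can be false, as Appendix B shows. In general, Theorem 3 gives the lower bound $2\eta\min(T_0,T_1)/T$ for a uniform index.

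### 6.1 Quantitative Limitations for Linear Functions

Let $q$ be prime, and let $\mathbf{Lin}_q(d)$ be the class of linear functionals on $\mathbb F_q^d$. Estimability below is with respect to this class. Put

$$\pi_n=\prod_{j=1}^n(1-q^{-j}),\qquad\pi_0=1.$$

**Definition 4 (linear bias).** A possibly randomized ERM for $\mathbf{Lin}_q(d)$ has a *linear bias* at sample size $n$ if there is an $n$-dimensional subspace $W$ such that its output lies in $W$ whenever some member of $W$ fits the sample.

**Theorem 4.** *For $n\le d-1$, an ERM with a linear bias is not $\big(\frac12-\frac1{2q},\eta,n\big)$-estimable for any $\eta<\pi_n/2$.*

The constant $F(q,n)$ of [1, Theorem 4] is always smaller than $\pi_n/2$ (Appendix C). Since $\pi_n>1-\frac1{q-1}$, we may take $\eta=0.45$ for every $q\ge11$, compared with $0.4$ in [1].

**Theorem 5.** *Let $q=2$, and let $\mathcal A$ be an ERM with a linear bias. If $n\le d-1$, then $\mathcal A$ is not $(0.25,0.14,n)$-estimable. If $\mathcal A$ is deterministic and $6\le n\le d$, then it is not $(0.25,0.32,n)$-estimable.*

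## 7 Conclusions

For VC classes and for linear functions, one need not prove that learning is hard in order to prove that estimating the loss is hard. It is enough to add a function that vanishes on the sample. Added to the output, it defeats algorithm-independent bounds. Added to the target, it defeats bounds tailored to a linearly biased ERM. In both cases, the direct argument also gives the better constant.

## A Proofs of Theorem 1 and Theorem 2

The two proofs are independent of each other.

**Proof of Theorem 1.** For each sample $s$ of positive probability, draw the value $\mathcal A(s)$ from the conditional law of $h_I$ given $S=s$. On other samples, use a fixed ERM. Since $h_I$ fits $S$, every outcome of these draws is a deterministic ERM. By construction, $(\mathcal A(S),S)$ has the law of $(h_I,S)$.

Apply Definition 1 to each outcome, average, and then use (2):

$$\beta<\Pr[L_{\mathcal D_I}(\mathcal A(S))\ge\alpha]\le\Pr[\mathcal E(h_I,S)\ge\epsilon]+\operatorname{Fail}(\mathcal A,\alpha-\epsilon).$$

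The first term on the right is at most $\operatorname{Fail}(\mathcal A_{h_I},\epsilon)$, because $\mathcal A_{h_I}(S)=h_I$ has loss $0$. This proves (3). For the last assertion, take $\epsilon=\alpha/2$. ∎

The draws for different $s$ need not be independent, so this covers every Bayes-like distribution in the sense of [1].

**Proof of Theorem 2.** For $g\in\{0,1\}^X$, let $\mathcal M_g$ be an ERM that copies the observed labels on the sample and agrees with $g$ on the rest of $X$. Given a *mask* $z\in\{0,1\}^X$, let $z'$ be $z$ with its entries at the sample points set to $0$. When the target is $f$, the algorithm $\mathcal M_{f\oplus z}$ outputs

$$h=f\oplus z',\qquad\text{whose loss is }|z'|/d,$$

where $|z'|$ is the number of ones in $z'$.

Fix $z$ and the unlabeled sample points. Then $z'$ is fixed, so $h$ is uniform, and the labels in $S$ are those of $h$. Therefore **$(h,S)$ has the same law as $(f,S)$, whatever the mask.** As $\mathcal A_f(S)=f$ has loss $0$, it follows that $\Pr[\mathcal E(h,S)\ge\epsilon]\le\operatorname{Fail}(\mathcal A_f,\epsilon)$. So (2) gives, for every $a$,

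$$\Pr\big[\,|z'|/d\ge a\,\big]\le\operatorname{Fail}(\mathcal A_f,\epsilon)+\operatorname{Fail}(\mathcal M_{f\oplus z},a-\epsilon).\tag{4}$$

*Item 1.* Average (4) over a uniform mask, with $a=\frac{d-n}{2d}-t$. Given $(f,S)$, the output $h$ is now uniform among the labelings that fit $S$, as is the output of a uniform ERM. Given $S$, the weight $|z'|$ is a sum of between $d-n$ and $d$ independent fair bits. By Chebyshev's inequality, the left side is at least $1-1/(4dt^2)$.

*Item 2.* Take the all-ones mask, $a=\frac{d-n}d$ and $\epsilon=a/2$. The left side of (4) is $1$, so one of the two failure probabilities is at least $\frac12$. ∎

**Remark (posterior sampling is essentially forced in Theorem 1).** Take $\mathcal H=\mathcal H_X$ and $n\le d/2$, and let $k$ be the number of unseen points. Given $S$, the loss of any algorithm has variance at most $1/(4d)$ and mean at least $k/(2d)\ge\frac14$. For an ERM, the mean equals $k/(2d)$. The setting is thus $(\frac15,1-O(1/d),n)$-overparameterized.

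Let $\mathcal A$ be any random ERM independent of $(f,S)$. Let $\tau$ be the total variation distance between $(f,S)$ and $(\mathcal A(S),S)$, and choose a set $B$ whose probability is larger by $\tau$ under the first law. Consider the estimator equal to $0$ on $B$ and to $k/(2d)$ elsewhere. For $\epsilon=\frac1{10}$, Chebyshev's inequality bounds the left side of (3) by $1-\tau+O(1/d)$. So (3) requires $\tau=O(1/d)$: on average over $S$, the output must be distributed almost exactly as the posterior.

## B Proof of Theorem 3

**Proof.** Write $L=L_{\mathcal D_I}(\mathcal A(S))$ and $\theta=(\alpha+\epsilon)/2$. Then

$$\begin{aligned}
P_1[L\ge\alpha]&\le e_1+P_1[\mathcal E(S)\ge\theta]\\
&\le e_1+1-\gamma+P_0[\mathcal E(S)\ge\theta]\\
&\le e_1+1-\gamma+e_0+\delta.
\end{aligned}$$

The first line is (2), and the second is the definition of total variation. The third holds because $\mathcal E(S)\ge\theta$ implies $L\ge\epsilon$ or $\mathcal E(S)-L>\frac{\alpha-\epsilon}2$.

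Since also $P_0[L\ge\alpha]\le\delta$, overparameterization gives

$$\beta T<T_0\,\delta+T_1(e_0+e_1+1-\gamma+\delta),$$

which rearranges to $e_0+e_1>2\eta$. Each $e_j$ is an average over distributions, so the failure probability exceeds $\eta$ for some $\mathcal D_i$. ∎

**Remark (unequal sizes).** Let $n=1$, $\mathcal X=\{0,1\}$ and $\mathcal Y=\{0,\dots,9\}$. For $j\in\mathcal Y$, put $h_j(0)=0$ and $h_j(1)=j$. Let $\mathcal D_j$ give mass $0.1$ to $x=1$ and label by $h_j$. Take $\mathbb D_0=\{\mathcal D_0\}$ and $\mathbb D_1=\{\mathcal D_1,\dots,\mathcal D_9\}$, so that $\gamma=0.9$.

To have loss below $0.05$ under $\mathcal D_j$, an algorithm must predict $j$ at $x=1$ with probability above $\frac12$. On the sample $(0,0)$, this is possible for at most one $j$. So every algorithm has loss at least $0.05$ with probability at least $0.81$, and the setting is $(0.05,0.8,1)$-overparameterized.

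The ERM $\mathcal A_{h_0}$ learns $\mathbb D_0$ with $\epsilon=0.01$ and $\delta=0$, which gives $\eta>0.39$. Now estimate its loss by $0.1$ on the sample $(0,0)$ and by $0$ otherwise. This is exact unless the target is $h_0$ and the sample is $(0,0)$. For a uniform index, that event has probability $0.09<\eta$.

## C Linear Functions over Finite Fields

In the last two appendices, the inputs $x_1,\dots,x_n$ are independent and uniform in $\mathbb F_q^d$. We use two facts.

First, a linear hypothesis other than the target has loss $1-1/q$, because the two agree exactly on a hyperplane.

Second, consider the evaluation map $W\to\mathbb F_q^n$ given by $w\mapsto(w(x_1),\dots,w(x_n))$. Linearly independent functionals take independent uniform values at a uniform point. So, in any basis of $W$, this map is a uniform $n\times n$ matrix. Choosing its rows one at a time shows that it is invertible with probability $\pi_n$.

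### C.1 Proof of Theorem 4

**Proof.** Fix a functional $g\notin W$, and draw the target uniformly from $W\cup(g+W)$. Condition on inputs for which the evaluation map is invertible. Some $w\in W$ then agrees with $g$ on all the inputs, so $z=g-w$ vanishes on them.

Pair each $f\in W$ with $f+z\in g+W$. The two targets produce the same sample. On that sample the algorithm must output $f$, the only member of $W$ that fits. Its loss is $0$ for one target and $1-1/q$ for the other, so the estimate errs by at least $\frac12(1-1/q)$ for one of them.

The pairs partition $W\cup(g+W)$. Hence the failure probability is at least $\pi_n/2$ on average over targets, and therefore for some target. ∎

### C.2 Comparison with the Original Constant

This calculation serves only to confirm that Theorem 4 contains its counterpart in [1]. Put $u_k=q^{k-n}$ and $s_k=(q^k-1)/(q^{n+1}-1)$. Let $K$ be the rank of a uniform $n\times(n+1)$ matrix, and let $K'$ be its rank after the first column is deleted. In this notation, the constant of [1] is

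$$F(q,n)=\tfrac12\,\mathbb E\big[(u_K-2u_K/q-1)s_K+2-u_K\big]-\mathbb E[1-u_{K'}].$$

Given $K$, the row space contains $(1,0,\dots,0)$ with probability $s_K$, by symmetry among nonzero vectors. In that case $K'=K-1$, and otherwise $K'=K$. Writing $\rho=\Pr[K=n]$, we obtain

$$\mathbb E[u_{K'}]=\mathbb E[u_K(1-s_K+s_K/q)],\qquad\pi_n=\rho(1-s_n).$$

Substituting, and then separating the case $K=n$, gives

$$2F(q,n)=\mathbb E[u_K(1-s_K)-s_K]\le\pi_n-\rho s_n+(1-\rho)/q.$$

A union bound over the nontrivial combinations of rows gives $1-\rho\le(q^n-1)/q^{n+1}<s_n<1/q$. In particular $\rho>1/q$, so $\rho s_n>(1-\rho)/q$. Hence $F(q,n)<\pi_n/2$.

## D Proof of Theorem 5

**Proof.** For $q=2$ we have $\pi_n\ge\pi_3\big(1-\sum_{j\ge4}2^{-j}\big)=\frac{21}{64}\cdot\frac78>0.28$. So the first assertion follows from Theorem 4.

For the second, draw the target uniformly from $W$, and let $J$ be the dimension of the kernel of the evaluation map. Given $S$, the target is uniform among $2^J$ functionals, one of which is the output. The loss is therefore $0$ with probability $2^{-J}$, and $\frac12$ otherwise. Any estimate is at least $\frac14$ away from one of these two values. Hence the failure probability is at least $\sum_{j\ge1}2^{-j}\Pr[J=j]$.

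We evaluate this by the classical count of matrices of a given rank. There are $2^{nk}\pi_n/\pi_{n-k}$ matrices of size $n\times k$ and rank $k$. Each $n\times n$ matrix of rank $k$ is a product $BC^{\mathsf T}$ of two such matrices in exactly $|\mathrm{GL}_k(\mathbb F_2)|=2^{k^2}\pi_k$ ways. Taking $k=n-j$ yields

$$\Pr[J=j]=\frac{2^{-j^2}\pi_n^2}{\pi_j^2\,\pi_{n-j}}.$$

The terms $j=1,2,3$ of the sum therefore add up to

$$\pi_n(1-2^{-n})\cdot\left[1+\frac{1-2^{1-n}}9+\frac{(1-2^{1-n})(1-2^{2-n})}{441}\right].$$

The bracket increases with $n$. So does $\pi_n(1-2^{-n})$, because $(1-2^{-n-1})^2>1-2^{-n}$. At $n=6$, the product exceeds $0.2887\cdot1.109>0.32$. Thus, for every $n\ge6$, the failure probability exceeds $0.32$ for some target. ∎
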